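\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}

\title{On the Breakdown Point of Benjamini Hochberg}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Benjamini-Hochberg (BH) procedure controls the false discovery rate (FDR)
provided that its input can be trusted. We ask how large the FDR becomes when
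an adversary inspects the p-values and rewrites any $c$ of them. Chen,
Szechtman and Seri computed the FDR of one such attack, INCREASE-c, and found
an optimal attack for $c=1$. We solve the adversary's problem for every $c$,
through an exact formula that can be evaluated in linear time. For independent
p-values with concave distribution functions, we then prove a non-asymptotic
dichotomy at an explicit budget $h$. Below $h$, no attack improves on the FDR
of INCREASE-c by more than $1/(h-c)$ plus explicit tail probabilities, and this
rate is sharp. Above $h$, a different attack drives the FDR to one. The
worst-case FDR therefore jumps at $h$, and we find the limiting profile of the
jump. We also evaluate the FDR of INCREASE-c itself, from both sides, through
the root of a scalar equation. The main tool is an exponential supermartingale,
obtained by writing each p-value as a mixture of uniform variables.
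\end{abstract}

\section{Introduction}
The Benjamini-Hochberg (BH) procedure \cite{BH} is the last step of many
screening systems, including outlier detectors built on conformal p-values
\cite{Bates}. When such a system guards against fraud or intrusion, some of its
inputs may be supplied by an opponent. Its user then needs to know how many
corrupted inputs the procedure can absorb, and what happens beyond that number.

Chen, Szechtman and Seri \cite{CSS} posed this as an optimization problem, in
which an adversary changes $c$ p-values so as to maximize the false discovery
proportion. Their main theorem gives the false discovery rate (FDR) of a
particular attack, INCREASE-c. This bounds the value of the problem from below,
but it cannot certify that BH is robust, since another attack might do more
harm. In this work we determine the value. INCREASE-c turns out to be nearly
optimal up to a critical budget. Past that budget BH fails completely, even
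where the effect of INCREASE-c is mild.

\subsection{Literature Review}
The closest work is \cite{CSS}, from which we take the model, the ``balls into
bins'' language and INCREASE-c. That paper shows that INCREASE-c raises the FDR
by an amount $\Delta_c$, an expectation involving a stopping time. It bounds
$\Delta_c$ from below by a ballot theorem and Pinsker's inequality, and from
above for very strong alternatives. It also gives an optimal algorithm, MOVE-1,
for a single perturbation.

Zhang, Pournaderi, Xiang and Varshney \cite{Byz} study a Byzantine adversary
that holds a set of tests fixed in advance, and sends its nulls to $0$ and its
alternatives to $1$. Zhang et al.\ \cite{Conf} prove a corresponding FDR bound
for conformal novelty detection with a fixed attack set. These bounds are
stated in terms of the random number of rejections after the attack. Su
\cite{Su} lets the alternative p-values be chosen adversarially but leaves the
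nulls intact. Our adversary selects its targets, of either kind, after seeing
all of the data, and this selection is what produces the jump.

The notion of a breakdown point comes from robust statistics \cite{DH}. Several
of our tools are standard in the analysis of BH: reverse martingales
\cite{STS}, the leave-one-out argument \cite{FZ,RV}, and the description of the
limiting threshold as a fixed point \cite{GW}. The distinction between $h=0$
and $h>0$ below corresponds to the criticality phenomenon of Chi \cite{Chi}. We
also use a discrete form of Khintchine's representation of a monotone density
as a mixture of uniform densities \cite[Section V.9]{Feller}.

\subsection{Preliminaries}
There are $N$ tests, of which $N_0\ge1$ are null and $N_1=N-N_0$ are
alternative. Write $\pi_0=N_0/N$ and $\pi_1=1-\pi_0$. Unless we say otherwise,
the p-values $p=(p_1,\dots,p_N)$ are independent and the nulls are uniform on
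$[0,1]$. The alternatives may have different distributions.

At level $q\in(0,1)$, the procedure $BH_q$ rejects the $\tilde k$ smallest
p-values, where $\tilde k$ is the largest $k$ with $p_{(k)}\le kq/N$, or $0$ if
there is none. The false discovery proportion $\FDP[BH_q;p]$ is the fraction of
rejections that are null, with $0/0=0$. Its mean is $\pi_0q$.

\subsection{The Adversary and the c-Perturbation Problem}
The adversary knows $p$, $q$ and which tests are null, and has an integer
budget $1\le c\le N$. The problem of \cite{CSS} and its expected value are
\begin{equation}\label{eq:perturb}
\FDP^*_c:=\max_{p':\,\|p-p'\|_0\le c}\FDP[BH_q;p'],\qquad
\FDR^*_c:=\E\,\FDP^*_c .\tag{c-Perturb}
\end{equation}

\subsection{Main Results}
Let $G(k)$ be the expected number of p-values that are at most $kq/N$. Two
numbers govern the problem: the height $h=\max_k\{G(k)-k\}$, and the root
$\kappa$ of $G(\kappa)+c=\kappa$. For concave alternative distribution
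functions we show, with explicit errors at every $N$, that
\[
\FDR^*_c\approx
\begin{cases}
\pi_0q+c/\kappa & \text{if } h-c\gg\sqrt\kappa,\\
1 & \text{if } c-h\gg\sqrt\kappa .
\end{cases}
\]
The first line presumes, as INCREASE-c does, that at least $c$ nulls are likely
to exceed $q$. In that case $c/\kappa<1/2$, so the two regimes are far apart at
the usual levels $q$.

Section \ref{sec:alg} solves \eqref{eq:perturb} exactly for every input and
every budget (Theorem \ref{thm:exact}). Section \ref{sec:theory} proves the
dichotomy (Theorem \ref{thm:main}, our main result) and evaluates $\Delta_c$
(Theorem \ref{thm:delta}). It then treats the transition window, the sharpness
of the error term, and dependent p-values (Theorem \ref{thm:limit}). Section
\ref{sec:num} compares the formulas with the simulations of \cite{CSS}. Proofs
are in the Appendix.

\section{BH as Balls into Bins}\label{sec:bins}
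Regard each p-value as a ball. Bin $1$ is $[0,q/N]$, bin $j$ is
$((j-1)q/N,\,jq/N]$ for $2\le j\le N$, and bin $N+1$ is $(q,1]$. For
$0\le k\le N$, let $V(k)$, $A(k)$ and $T(k)=V(k)+A(k)$ count the nulls, the
alternatives and all balls in bins $1,\dots,k$. These loads vanish at $k=0$,
and we extend them as constants for $k\ge N$. Then
$\tilde k=\max\{k:T(k)\ge k\}$ and $T(\tilde k)=\tilde k$, and BH rejects the
contents of the first $\tilde k$ bins.

\paragraph{INCREASE-c:} Let
\[
K:=\max\{k\in\mathbb{Z}_{\ge0}:T(k)+c\ge k\},\qquad\text{so that } T(K)+c=K\ge c.
\]
Let $\cE$ be the event that bin $N+1$ holds at least $c$ nulls, and put
\[
\eta:=1-\P(\cE)=\P\big(\mathrm{Binom}(N_0,1-q)<c\big).
\]
This is exponentially small in $N_0$ when $c/N_0$ stays a fixed distance below
$1-q$. On $\cE$ we have $K\le N$, and INCREASE-c moves $c$ nulls from bin $N+1$
to bin $K$. Off $\cE$ it does nothing. Write $\FDP^+_c$ for the resulting
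proportion, which equals $(V(K)+c)/K$ on $\cE$.

\begin{lemma}[Theorem 3.2 of \cite{CSS}]\label{lem:css}
For arbitrary alternative distributions, $\E\,\FDP^+_c=\pi_0q+\Delta_c$, where
$\Delta_c:=\E[c/K;\cE]$.
\end{lemma}

\paragraph{Heights:} Let $G_i(k)$ be the probability that ball $i$ is counted
in $T(k)$. Extend $G_i$ to $[0,\infty)$ by linear interpolation, and let
$G=\sum_iG_i$. The height of the sample and its deterministic counterpart are
\[
H:=\max_{0\le k\le N}\{T(k)-k\},\qquad h:=\max_{0\le k\le N}\{G(k)-k\}.
\]
We fix an integer $k_h$ attaining $h$.

\section{Adversarial Algorithms: MOVE-c and ERASE-c}\label{sec:alg}
The results of this section hold for every input $p$.

\paragraph{The Cost of an Outcome}
Suppose that the adversary wants exactly $k\ge1$ rejections, consisting of $v$
nulls and $u=k-v$ alternatives. Call $(k,v)$ \emph{admissible} if
$0\le v\le N_0$ and $0\le u\le N_1$. The adversary must adjust the contents of
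the first $k$ bins, and must also thin the later bins so that BH does not stop
there. One move can serve both purposes. For $f\in\{V,A,T\}$ define
\[
m_f(k):=\max_{k<l\le N}\big(f(l)-f(k)-(l-k-1)\big)^+,\qquad m_f(N):=0,
\]
and, with $\vee$ denoting a maximum,
\begin{align*}
C(k,v):={}&(V(k)-v)^++(A(k)-u)^+\\
&+\max\Big\{m_T(k),\ \big[(v-V(k))\vee m_V(k)\big]+\big[(u-A(k))\vee m_A(k)\big]\Big\}.
\end{align*}

\begin{theorem}[MOVE-c]\label{thm:exact}
For admissible $(k,v)$, the least number of p-values that must be changed for
$BH_q$ to reject exactly $v$ nulls and $k-v$ alternatives is $C(k,v)$. Hence,
with $\max\emptyset=0$,
\[
\FDP^*_c=\max\{v/k:\ (k,v)\text{ admissible},\ C(k,v)\le c\}.
\]
Given the bin of each ball, this value and an optimal $p'$ can be found in
$O(N)$ arithmetic operations, for any $c$.
\end{theorem}

\begin{remark}\label{rem:general}
The formula is stable under changes of the loads. Let $\Psi(x)$ be the same
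maximum with budget $x$ and with $V,A$ replaced by their means. Put
$D=\max_k|V(k)-\E V(k)|+\max_k|A(k)-\E A(k)|$. The replacement changes $C$ by
at most $3D$, so
\[
\Psi(c-3D)\le\FDP^*_c\le\Psi(c+3D)
\]
under any joint distribution. Under independence $D=O_{\P}(\sqrt N)$ by Lemma
\ref{lem:max}, whatever the alternatives are.
\end{remark}

\paragraph{Erasing the Discoveries}
One outcome can be reached very simply. ERASE-c has two steps:
\begin{enumerate}[itemsep=0pt]
\item Set the $c-1$ smallest p-values to $1$.
\item Set one null p-value to $0$.
\end{enumerate}
The next lemma shows that the height $H$ separates the budgets for which this
succeeds from those for which the adversary is confined. Define
\begin{equation}\label{eq:Y}
Y(k):=\frac12+\frac{c+V(k)-A(k)}{2k}=\frac{V(k)}{k}+\frac{c+k-T(k)}{2k}.
\end{equation}

\begin{lemma}\label{lem:path}
\begin{enumerate}[label=(\roman*),itemsep=0pt]
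\item If $H\le c-3$, then after ERASE-c, $BH_q$ rejects one null and nothing
else.
\item If $H\ge c$, then $\FDP^*_c\le\max_{l\le k\le K}Y(k)$ for every $l\ge1$
with $T(l)\ge l+c$.
\item On $\cE$, $\FDP^+_c=Y(K)$.
\end{enumerate}
\end{lemma}

An adversary who knows neither the labels nor $q$ can use a uniformly random
test in step 2. By the proof of (i), its FDR is at least $\pi_0\P(H\le c-3)$.

\section{Theoretical Analysis: The Breakdown Point and the Worst-Case FDR}
\label{sec:theory}

\begin{assumption}\label{ass}
For each alternative, the probability of falling in bin $j$ is nonincreasing in
$j\in\{1,\dots,N\}$. Equivalently, every $G_i$ is concave.
\end{assumption}

This holds whenever the alternative distribution functions are concave. An
example is the z-score model of \cite{CSS}, in which alternative $i$ has
distribution function $\Phi(\Phi^{-1}(t)+\mu_i)$ with $\mu_i\ge0$. Under
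Assumption \ref{ass}, the concave function $G(x)+c-x$ is positive at $0$ and
tends to $-\infty$. It therefore has a unique zero $\kappa=\kappa(c)$. Since
the function is positive at $k_h$,
\begin{equation}\label{eq:kappa}
k_h<\kappa\le N+c,\qquad h\le G(k_h)\le G(\kappa)=\kappa-c .
\end{equation}

\subsection{Budgets Below and Above the Breakdown Point}

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{ass}.
\begin{enumerate}[label=(\alph*)]
\item Let $c<h$, and put $\varepsilon_c:=\eta+2\exp\{-(h-c)^2/(8\kappa)\}$. Then
\[
\pi_0q+\Delta_c\ \le\ \FDR^*_c\ \le\ \pi_0q+\Delta_c+\frac1{h-c}+\varepsilon_c .
\]
Moreover, $\P(\FDP^*_c-\FDP^+_c>x)\le e^{-(h-c)x}+\varepsilon_c$ for all $x>0$.
\item Let $c\ge h+2$. Then
\[
\FDR^*_c\ \ge\ \P(\text{ERASE-c attains }\FDP=1)\ \ge\
1-3\exp\Big\{-\frac{(c-h-2)^2}{9\kappa}\Big\}.
\]
\end{enumerate}
\end{theorem}

Part (a) is a converse to Lemma \ref{lem:css} that covers all attacks at once.
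Part (b) shows that its range of budgets cannot be extended beyond a window of
order $\sqrt\kappa$.

The idea behind (a) is as follows. An adversary may spend part of its budget on
stopping BH before $K$, at a place where the nulls happen to be
over-represented. By Lemma \ref{lem:path}, it gains at most the running maximum
of $Y(k)-Y(K)$ as $k$ decreases from $K$. We show that this process has a
negative drift, at least of order $h-c$ times its variance. Its maximum
therefore has an exponential tail.

\begin{remark}
Part (a) can fail without Assumption \ref{ass}. Take $q=0.1$ and $\pi_0=0.9$,
with $N/500$ alternatives equal to $0$ and the rest equal to $0.01105$. Then
$h/N\to0.002$. For $c=N/1000$, the law of large numbers gives
$K/N\to0.101/0.91$, so $\FDP^+_c$ tends to about $0.099$. With half of that
budget, $K/N\to0.0025/0.91$ and the limit is $0.272$. Part (b), in contrast,
holds for arbitrary alternatives with the bound
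$1-2\exp\{-(c-h-2)^2/(9N)\}$.
\end{remark}

\subsection{Bounding $\Delta_c$ from Both Sides}
To make Theorem \ref{thm:main}(a) explicit, we need the value of $\Delta_c$.
Replacing $T$ by its mean suggests $c/\kappa$. Up to $\eta$, this is in fact a
lower bound for every $N$ and $c$.

\begin{theorem}\label{thm:delta}
Suppose Assumption \ref{ass}. For every $c$,
\begin{equation}\label{eq:delta}
\frac c\kappa-\eta\ \le\ \Delta_c\ \le\
\inf_{M\ge\kappa}\Big\{1-\frac{G(M)}M+\frac1{2\sqrt M}\Big\}
\ \le\ \frac c\kappa+\frac1{2\sqrt\kappa},
\end{equation}
and
\begin{equation}\label{eq:rel}
\Delta_c\le\frac c\kappa\Big(1+\frac{\sqrt{2\pi\kappa}}{h+c}\Big)
+\exp\Big\{-\frac{(h+c)^2}{8\kappa}\Big\}.
\end{equation}
The lower bound holds for arbitrary alternatives if $\kappa$ is computed from
the least concave majorants of the $G_i$.
\end{theorem}

The lower bound in Theorem 4.5 of \cite{CSS} is derived from the probability
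that $K=c$. That probability is at most $\P(T(c)=0)\le e^{-G(c)}$, so the
method loses exponentially in $c$. For uniform alternatives and
$c\le(1-q)N$, it can give no more than $e^{-cq}$, whereas \eqref{eq:delta}
gives $1-q-\eta$. The true value there is $\E[1-T(N)/N;\cE]\le1-q$, by optional
stopping. Theorem \ref{thm:delta} also identifies exactly how weak the signals
must be for INCREASE-c to matter with a bounded budget.

\begin{corollary}\label{cor:weak}
In the z-score model, fix $c$, $q$ and $\pi_0\in(0,1)$. Let all $\mu_i$ equal
$\mu_N\ge0$, where $\mu_N\sqrt{2\log N}\to\theta\in[0,\infty)$. Then
$\Delta_c\to\big(1-q(\pi_0+\pi_1e^\theta)\big)^+$.
\end{corollary}

\subsection{Case of Many Tests}
Let $N\to\infty$ with $q$ and $\pi_0$ fixed and $0<\pi_1\le(1-q)\pi_0$. Let $F$
be a continuous, strictly concave distribution function on $[0,1]$ with
$F(0)=0$. Put
\[
g(x):=\pi_0qx+\pi_1F(qx),\qquad \gamma_*:=\max_{0\le x\le1}\{g(x)-x\}.
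\]
We assume $\gamma_*>0$, which holds in the z-score model with any common
$\mu>0$, and denote the maximizer by $x_*$. For $0<\gamma\le\gamma_*$, let
$x_\gamma$ solve $g(x)+\gamma=x$, and set $\rho(\gamma):=\pi_0q+\gamma/x_\gamma$.

\begin{theorem}\label{thm:limit}
\begin{enumerate}[label=(\alph*)]
\item Allow any dependence, provided that the empirical distribution functions
of the nulls and of the alternatives converge uniformly, in probability, to $t$
and $F(t)$. If $c/N\to\gamma$, then in probability
\[
\FDP^*_c\to\begin{cases}\rho(\gamma),&0<\gamma<\gamma_*,\\ 1,&\gamma>\gamma_*.\end{cases}
\]
\item Let the p-values be independent, with uniform nulls and alternatives
drawn from $F$. Put $t_*=qx_*$ and
$\sigma^2=\pi_0t_*(1-t_*)+\pi_1F(t_*)(1-F(t_*))$. If
$(c-h)/(\sigma\sqrt N)\to z\in\mathbb{R}$, then
\[
\FDR^*_c\to\Phi(z)+(1-\Phi(z))\,\rho(\gamma_*).
\]
\item In the model of (b), fix $r<1$. Uniformly over $1\le c\le rh$,
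\[
\FDR^*_c-(\pi_0q+\Delta_c)=\Theta(1/N),\qquad
\Delta_c=\frac c\kappa\big(1+O(N^{-1/2})\big).
\]
\end{enumerate}
\end{theorem}

In (c), both $h-c$ and $\kappa$ are of order $N$. So the term $1/(h-c)$ in
Theorem \ref{thm:main}(a) has the correct order, and the advantage of the
optimal attack over INCREASE-c stays of order $1/N$ however large $c\le rh$ is.
Part (b) shows that the width $\sqrt\kappa$ of the window also has the correct
order.

\section{Numerical Comparisons}\label{sec:num}
We use the setting of Table 1 in \cite{CSS}: the z-score model with common mean
$\mu$, $N=1000$, $\pi_0=0.9$ and $q=0.1$. Here $\eta$ is negligible. Table
\ref{tab} sets our formula beside the Monte Carlo averages reported in that
paper. We have not run new simulations.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
 & $c=1$ & $c=5$ & $c=10$ & $c=100$ & $c=500$\\
\midrule
$\mu=0$ & .99 (.99) & .99 (.99) & .99 (.99) & .99 (.99) & .99 (.99)\\
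$\mu=1$ & .71 (.75) & .80 (.81) & .83 (.84) & .91 (.91) & .95 (.95)\\
$\mu=2$ & .13 (.14) & .25 (.26) & .35 (.36) & .72 (.72) & .89 (.89)\\
\bottomrule
\end{tabular}
\caption{Values of $\pi_0q+c/\kappa$, with the simulated FDR of INCREASE-c from
\cite{CSS} in parentheses.}\label{tab}
\end{table}

For $\mu=2$ and $c=10$, Theorem \ref{thm:delta} gives $\Delta_c>0.25$, whereas
$\P(K=c)<10^{-6}$.

The row $\mu=2$ may suggest that BH degrades slowly, since INCREASE-c reaches
only $0.89$ after rewriting half of the data. However, $h\approx5.3$ in that
row. At $c=100$ we have $\kappa\approx158.4$, and Theorem \ref{thm:main}(b)
already gives $\FDR^*_c>0.99$. As $N\to\infty$ with the same $\mu$, $\pi_0$ and
$q$, we have $\gamma_*\approx0.0053$. An adversary who controls $0.5\%$ of the
p-values can then raise the FDR to about $0.25$ and no further. With $0.6\%$ it
can raise the FDR to $1$, while INCREASE-c stays below $0.28$.

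\section{Conclusions}
We have solved the c-perturbation problem for every budget. For concave
alternatives, the number of corruptions that BH can withstand is the height $h$
of the mean load above the rejection line. This can be much smaller than the
number of discoveries. Below $h$ the FDR formula of \cite{CSS} is nearly the
worst case, and above $h$ the worst-case FDR is nearly one. Our finite-sample
bounds do not determine $\FDR^*_c$ inside the window $|c-h|=O(\sqrt\kappa)$.
There we have the exact pathwise formula and, for a fixed alternative
distribution, the limit in Theorem \ref{thm:limit}(b).

\begin{thebibliography}{99}\small
\bibitem{Bates} S. Bates, E. Cand\`es, L. Lei, Y. Romano and M. Sesia. Testing
for outliers with conformal p-values. \emph{Ann. Statist.}, 51:149--178, 2023.
\bibitem{BH} Y. Benjamini and Y. Hochberg. Controlling the false discovery
rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat.
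Soc. B}, 57:289--300, 1995.
\bibitem{CSS} L. L. Chen, R. Szechtman and M. Seri. On the adversarial
robustness of Benjamini Hochberg. \emph{NeurIPS}, 2024. arXiv:2501.03402.
\bibitem{Chi} Z. Chi. On the performance of FDR control: constraints and a
partial solution. \emph{Ann. Statist.}, 35:1409--1431, 2007.
\bibitem{DH} D. L. Donoho and P. J. Huber. The notion of breakdown point. In
\emph{A Festschrift for Erich L. Lehmann}, 157--184. Wadsworth, 1983.
\bibitem{Feller} W. Feller. \emph{An Introduction to Probability Theory and Its
Applications}, Vol. II, 2nd ed. Wiley, 1971.
\bibitem{FZ} J. A. Ferreira and A. H. Zwinderman. On the Benjamini--Hochberg
method. \emph{Ann. Statist.}, 34:1827--1849, 2006.
\bibitem{GW} C. Genovese and L. Wasserman. Operating characteristics and
extensions of the false discovery rate procedure. \emph{J. R. Stat. Soc. B},
64:499--517, 2002.
\bibitem{RV} E. Roquain and F. Villers. Exact calculations for false discovery
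proportion with application to least favorable configurations. \emph{Ann.
Statist.}, 39:584--612, 2011.
\bibitem{STS} J. D. Storey, J. E. Taylor and D. Siegmund. Strong control,
conservative point estimation and simultaneous conservative consistency of
false discovery rates: a unified approach. \emph{J. R. Stat. Soc. B},
66:187--205, 2004.
\bibitem{Su} W. J. Su. The FDR-linking theorem. arXiv:1812.08965, 2018.
\bibitem{Conf} D. Zhang, M. Pournaderi, H. M. Clifford, Y. Xiang and P. K.
Varshney. On the adversarial robustness of learning-based conformal novelty
detection. arXiv:2510.00463, 2025.
\bibitem{Byz} D. Zhang, M. Pournaderi, Y. Xiang and P. Varshney. Distributed
multiple testing with false discovery rate control in the presence of
Byzantines. arXiv:2501.13242, 2025.
\end{thebibliography}

\section{Appendix}
\subsection{Adversarial Algorithms: MOVE-c and ERASE-c}
Primes denote loads after the perturbation.

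\begin{proof}[Proof of Theorem \ref{thm:exact}]
The desired outcome occurs if and only if
\begin{equation}\label{eq:outcome}
V'(k)=v,\qquad A'(k)=u,\qquad T'(l)-T'(k)\le l-k-1\quad(k<l\le N).
\end{equation}
Call a ball \emph{inner} if it starts in bins $1,\dots,k$, and \emph{outer}
otherwise. Put $a_0=(v-V(k))\vee m_V(k)$ and $a_1=(u-A(k))\vee m_A(k)$.

\emph{Necessity.} Suppose that a perturbation achieves \eqref{eq:outcome} and
changes $s_0$ outer nulls and $s_1$ outer alternatives. The first two
conditions force it to change at least $(V(k)-v)^++(A(k)-u)^+$ inner balls.
They also force $s_0\ge v-V(k)$ and $s_1\ge u-A(k)$. By the third condition, at
most $l-k-1$ unchanged balls lie in bins $k+1,\dots,l$. Hence $s_0\ge m_V(k)$,
$s_1\ge m_A(k)$ and $s_0+s_1\ge m_T(k)$. So $s_0+s_1\ge m_T(k)\vee(a_0+a_1)$,
and there are at least $C(k,v)$ changes in all.

\emph{Sufficiency.} There are $n_0=N_0-V(k)$ outer nulls and $n_1=N_1-A(k)$
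outer alternatives. Admissibility gives $0\le a_j\le n_j$, and clearly
$m_T(k)\le n_0+n_1$. We can therefore choose integers $s_j\in[a_j,n_j]$ with
$s_0+s_1=m_T(k)\vee(a_0+a_1)$. Remove $s_0$ outer nulls and $s_1$ outer
alternatives, in each class starting from the lowest bins. Fix $l\in(k,N]$, and
write $d_0=V(l)-V(k)$ and $d_1=A(l)-A(k)$. The number of balls left in bins
$k+1,\dots,l$ is
\[
(d_0-s_0)^++(d_1-s_1)^+=\max\{0,\ d_0-s_0,\ d_1-s_1,\ d_0+d_1-s_0-s_1\}\le l-k-1.
\]
Set $(v-V(k))^+$ of the removed nulls and $(u-A(k))^+$ of the removed
alternatives to $0$, and set the other removed balls to $1$. Finally, set
$(V(k)-v)^+$ inner nulls and $(A(k)-u)^+$ inner alternatives to $1$. This
achieves \eqref{eq:outcome} with at most $C(k,v)$ changes.

\emph{Running time.} The suffix maxima of $f(l)-l$ give all the $m_f(k)$ in one
backward pass. For fixed $k$, the function $C(k,\cdot)$ is a maximum of at most
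$2\cdot2\cdot5$ affine functions of $v$. So the admissible $v$ with
$C(k,v)\le c$ form an interval whose endpoints take $O(1)$ operations to
compute. Take the largest such $v$ for each $k$, and keep the best ratio $v/k$.
After a counting sort by bin, the construction above takes $O(N)$ operations.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:path}]
(i) After step 1, the first $l$ bins hold $(T(l)-c+1)^+\le(l-2)^+$ balls. After
step 2, the chosen null is therefore alone in bin $1$, and $T'(l)\le l-1$ for
all $l\ge2$.

(ii) Let $k'$ be the rejection count after any perturbation of at most $c$
balls. Since $T'(l)\ge T(l)-c\ge l$, we have $k'\ge l$. Since
$k'=T'(k')\le T(k')+c$, we have $k'\le K$. The resulting proportion is
\[
\frac{V'(k')}{k'}=\frac12+\frac{V'(k')-A'(k')}{2k'} .
\]
Each changed ball alters $V(k')-A(k')$ by at most one, so this is at most
$Y(k')$.

(iii) Substitute $K-T(K)=c$ in \eqref{eq:Y}.
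\end{proof}

\subsection{Theoretical Analysis: Two Tools}
\paragraph{Reverse filtration:} To work at non-integer arguments, give a ball
in bin $j\le N$ a position $X_i$ that is uniform on $(j-1,j]$, independently
across balls. Put $X_i=\infty$ for bin $N+1$. Then $T(x):=\#\{i:X_i\le x\}$
extends the load to real $x\ge0$, and $\P(X_i\le x)=G_i(x)$. Let $\cF_x$ record
which balls have $X_i>x$, together with their positions. For $0<y\le x$,
\begin{equation}\label{eq:rev}
\P(X_i\le y\mid\cF_x)=\one\{X_i\le x\}\,G_i(y)/G_i(x).
\end{equation}
Under Assumption \ref{ass}, $G_i(y)/G_i(x)\ge y/x$. Balls with $G_i\equiv0$ are
omitted from such ratios.

\paragraph{Concentration:} If $S$ is a sum of independent Bernoulli variables
and $\E S\le m$, we use the standard Chernoff estimates
\begin{equation}\label{eq:chernoff}
\E z^S\le e^{(z-1)m}\quad(z\ge1),\qquad
\P(S\le\E S-y)\le e^{-y^2/(2m)}\quad(y\ge0).
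\end{equation}
The next lemma is the usual symmetrization bound. It does not need Assumption
\ref{ass}.

\begin{lemma}\label{lem:max}
If $G(M)\le m$ and $0<y\le m$, then
$\P\big(\max_{0\le k\le M}\{T(k)-G(k)\}\ge y\big)\le2e^{-y^2/(9m)}$. The same
holds with the sign reversed, and for any subcollection of the balls.
\end{lemma}

\begin{proof}
Let $\epsilon_i$ be independent random signs, and let $s=y/(2m)\le1/2$.
Introduce an independent copy of the balls. Jensen's inequality and then
Cauchy--Schwarz give, for either sign,
\[
\E\exp\Big\{\frac s2\max_{k\le M}\pm(T(k)-G(k))\Big\}
\le\E\exp\Big\{s\max_{k\le M}\sum_i\epsilon_i\one\{X_i\le k\}\Big\}.
\]
Given the positions, the last maximum is at most that of a simple random walk
with $T(M)$ steps. By the reflection principle and \eqref{eq:chernoff}, the
right side is at most $2\E(\cosh s)^{T(M)}\le2e^{0.52\,ms^2}$. Here we used
$\cosh s-1\le0.52s^2$ for $0\le s\le1/2$. Markov's inequality bounds the
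probability by $2e^{-sy/2+0.52ms^2}=2e^{-0.12y^2/m}$.
\end{proof}

\subsection{Budgets Below and Above the Breakdown Point}
\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
The lower bound is Lemma \ref{lem:css}. Put $\delta=(h-c)/2$. Since $h>0$ and
$G(N)\le N$, we have $1\le k_h<N$.

\emph{Step 1: a mixture of uniforms.} Let $w_i(j)=G_i(j)-G_i(j-1)$, so that
$w_i$ is nonincreasing and $w_i(N+1)=0$. Draw independent variables $\xi_i$
with
\[
\P(\xi_i=j)=j\big(w_i(j)-w_i(j+1)\big)\quad(1\le j\le N),\qquad
\P(\xi_i=\infty)=1-G_i(N).
\]
Put ball $i$ in a uniformly chosen bin among $1,\dots,\xi_i$, or in bin $N+1$
if $\xi_i=\infty$. By telescoping, it lands in bin $j\le N$ with probability
$w_i(j)$. The quantities in the theorem depend only on the bins, so we may
assume that the balls are generated in this way. Every null has
$\xi_i\in\{N,\infty\}$.

Let $Z_k=\#\{i:\xi_i\le k\}$. It is nondecreasing in $k$ and satisfies
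$Z_k\le T(k)$. Summation by parts gives $\E Z_k=G(k)-k\,(G(k+1)-G(k))$.
Maximality of $k_h$ gives $G(k_h+1)-G(k_h)\le1$. Together with
\eqref{eq:kappa}, this yields $h\le\E Z_{k_h}\le G(k_h)\le\kappa$. Define
\[
\Omega_0=\cE\cap\{Z_{k_h}\ge c+\delta\},\qquad\Omega_1=\{T(k_h)\ge k_h+c\}.
\]
Since $c+\delta=h-\delta$ and $k_h+c=G(k_h)-2\delta$, \eqref{eq:chernoff} gives
\begin{equation}\label{eq:bad}
1-\P(\Omega_0\cap\Omega_1)\le\eta+e^{-\delta^2/(2\kappa)}+e^{-2\delta^2/\kappa}
\le\varepsilon_c .
\end{equation}

\emph{Step 2: one backward step.} Let $\cF^\xi_k$ be generated by all the
$\xi_i$ and by the identities and bins of the balls beyond bin $k$. It
increases as $k$ decreases, and $\Omega_0\in\cF^\xi_N$. Let $L$ be the largest
$k\in[k_h,N]$ with $T(k)\ge k+c$, or $k_h$ if there is none. The event
$\{L<k\le K\}$ depends only on $(T(l))_{l\ge k}$, so it lies in $\cF^\xi_k$. On
$\Omega_0\cap\{L<k\le K\}$ we have $2\le k\le N$ and
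\[
c+\delta\le Z_{k-1}\le T(k)\le k+c-1 .
\]
Consequently
\begin{equation}\label{eq:three}
Z_{k-1}-c\ge\delta,\qquad T(k)-Z_{k-1}\le k,\qquad\delta\le k-1 .
\end{equation}

Condition on $\cF^\xi_k$. Of the $T(k)$ balls in the first $k$ bins, the
$Z_{k-1}$ with $\xi_i<k$ are alternatives and cannot lie in bin $k$. Each of
the others lies in bin $k$ independently with probability $1/k$. Let $J$ be the
number of alternatives in bin $k$ minus the number of nulls there. Its
conditional mean is $\bar J=(A(k)-Z_{k-1}-V(k))/k$. Writing
$R_k=(c+V(k)-A(k))/k=2Y(k)-1$, we obtain
\[
R_{k-1}-R_k=\frac{c+V(k)-A(k)}{k(k-1)}+\frac{J}{k-1}
=-\frac{Z_{k-1}-c}{k(k-1)}+\frac{J-\bar J}{k-1}.
\]
The variable $J-\bar J$ is a sum of $T(k)-Z_{k-1}$ independent centered terms,
each bounded by $1$ in absolute value and of variance $(k-1)/k^2$. Apply
$e^z\le1+z+z^2$ for $|z|\le1$ to each term, and use \eqref{eq:three}. On
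$\Omega_0\cap\{L<k\le K\}$ this gives
\begin{equation}\label{eq:super}
\E\big[e^{\delta(R_{k-1}-R_k)}\mid\cF^\xi_k\big]
\le\exp\Big\{-\frac{\delta^2}{k(k-1)}
+\frac{\delta^2}{(k-1)^2}\cdot k\cdot\frac{k-1}{k^2}\Big\}=1 .
\end{equation}

\emph{Step 3: the maximum.} By \eqref{eq:super}, the process
\[
W_k=\one_{\Omega_0}\exp\Big\{\delta\sum_{j=k+1}^N(R_{j-1}-R_j)\one\{L<j\le K\}\Big\},
\qquad k=N,N-1,\dots,1,
\]
is a nonnegative supermartingale with $W_N\le1$. On $\Omega_0\cap\Omega_1$ we
have $T(L)\ge L+c$ and $L\le K\le N$. On the same event,
$W_k=e^{2\delta(Y(k)-Y(K))}$ for $L\le k\le K$. Lemma \ref{lem:path}(ii)--(iii)
and Ville's maximal inequality now give
\[
\P\big(\Omega_0\cap\Omega_1\cap\{\FDP^*_c-\FDP^+_c>x\}\big)
\le\P\big(\max_kW_k\ge e^{2\delta x}\big)\le e^{-(h-c)x}.
\]
With \eqref{eq:bad}, this proves the tail bound. Integrating over $x$ shows
that $\Omega_0\cap\Omega_1$ contributes at most $1/(h-c)$ to
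$\E[\FDP^*_c-\FDP^+_c]$. Its complement contributes at most $\varepsilon_c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Let $y=c-h-2$. We may assume $y>0$, and then $y\le c\le\kappa$. By Lemma
\ref{lem:path}(i), it suffices to bound the probability that $H\ge c-2=h+y$. On
that event, either $T(k)-G(k)\ge y$ for some $k\le\kappa$, or $T(k)\ge k$ for
some $k\in(\kappa,N]$. By Lemma \ref{lem:max} with $M=m=\kappa$, the first
possibility has probability at most $2e^{-y^2/(9\kappa)}$.

For the second, define
\[
U(x)=\sum_i\one\{X_i\le x\}\,\frac{G_i(\kappa)}{G_i(x)},\qquad x\ge\kappa .
\]
By \eqref{eq:rev}, $U$ is a martingale as $x$ decreases, with final value
$U(\kappa)=T(\kappa)$. Concavity gives $U(x)\ge\kappa T(x)/x$, so $T(k)\ge k$
implies $U(k)\ge\kappa$. Take $s=-\log(1-c/\kappa)$, which is finite because
$\kappa-c=G(\kappa)>0$. By Doob's inequality for $e^{sU}$ and
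\eqref{eq:chernoff}, the second possibility has probability at most
\[
e^{-s\kappa}\,\E e^{sT(\kappa)}\le e^{-s\kappa+(e^s-1)(\kappa-c)}
=e^{\kappa\log(1-c/\kappa)+c}\le e^{-c^2/(2\kappa)}\le e^{-y^2/(9\kappa)} .
\]
Adding the two bounds proves (b). For arbitrary alternatives, apply Lemma
\ref{lem:max} with $M=m=N$, so that the second possibility does not arise.
\end{proof}

\subsection{Bounding $\Delta_c$ from Both Sides}
\begin{proof}[Proof of Theorem \ref{thm:delta}]
Since $0<c/K\le1$, we have $\E[c/K]-\eta\le\Delta_c\le\E[c/K]$. It suffices to
bound $\E[c/K]$.

\emph{Lower bound.} Let $\alpha_i+\beta_ix$ be a supporting line at $\kappa$ of
$G_i$, or of its least concave majorant in the general case. This line lies
above $G_i$ on $[0,\infty)$, so $\alpha_i\ge0$. With $\alpha=\sum_i\alpha_i$ and
$\beta=\sum_i\beta_i$, the definition of $\kappa$ reads
$\alpha+c=(1-\beta)\kappa$.

Let $K^{(i)}$ be the value of $K$ after ball $i$ is moved to bin $1$. It is
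independent of $X_i$, and $K^{(i)}\ge K$. If $X_i\le K$, the move leaves $T$
unchanged on $[K,\infty)$, so $K^{(i)}=K$. Therefore
\[
\E\frac{\one\{X_i\le K\}}K\le\E\frac{\one\{X_i\le K^{(i)}\}}{K^{(i)}}
=\E\frac{G_i(K^{(i)})}{K^{(i)}}\le\beta_i+\alpha_i\,\E\frac1K .
\]
Sum over $i$ and use $T(K)=K-c$ to get $1-c\,\E[1/K]\le\beta+\alpha\,\E[1/K]$.
Hence $\E[1/K]\ge(1-\beta)/(\alpha+c)=1/\kappa$.

\emph{Upper bound in \eqref{eq:delta}.} Fix $M\ge\kappa$, so that
$G(M)+c\le M$. On $\{K\ge M\}$ we have $c/K\le1-G(M)/M$. The event $\{K<M\}$
lies in $\cF_M$, and $K$ is a stopping time for the reverse filtration. By
\eqref{eq:rev}, $T(x)/x$ is a submartingale as $x$ decreases. Apply optional
stopping along $M$ and the positive integers below it:
\begin{align*}
\E\Big[\frac cK;K<M\Big]&=\E\Big[1-\frac{T(K)}K;K<M\Big]
\le\E\Big[1-\frac{T(M)}M;K<M\Big]\\
&\le\Big(1-\frac{G(M)}M\Big)\P(K<M)+\frac{\E(G(M)-T(M))^+}M .
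\end{align*}
The last numerator equals $\frac12\E|T(M)-G(M)|$, which is at most
$\frac12\sqrt{G(M)}\le\frac12\sqrt M$. This proves the middle inequality of
\eqref{eq:delta}, and the choice $M=\kappa$ gives the last one.

\emph{Proof of \eqref{eq:rel}.} The concave function $\phi(x)=G(x)+c-x$ is
nonnegative on $[0,\kappa]$ and equals $h+c$ at $k_h$. Hence
$\phi(x)\ge(h+c)\min\{x/\kappa,\,1-x/\kappa\}$ on that interval. Let
$Q=(1-K/\kappa)^+$, let $0\le s\le1/2$, and put $x=(1-s)\kappa$. If $Q>s$, then
$K<x$. This forces $T(x)+c<x$, since otherwise the integer $T(x)+c$ would be at
least $\lceil x\rceil$, giving $K\ge\lceil x\rceil$. So by \eqref{eq:chernoff},
\[
\P(Q>s)\le\P\big(T(x)<G(x)-\phi(x)\big)\le e^{-(h+c)^2s^2/(2\kappa)} .
\]
Integration gives $\E\min\{Q,1/2\}\le\sqrt{\pi\kappa/2}\,/(h+c)$. Finally,
$c/K\le(c/\kappa)(1+2Q)$ when $Q\le1/2$, and $c/K\le1$ otherwise. Taking
expectations proves \eqref{eq:rel}.
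\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:weak}]
For fixed $k\ge1$, we have $z:=-\Phi^{-1}(qk/N)\sim\sqrt{2\log N}$. Mills' ratio
gives $\Phi(\mu_N-z)/\Phi(-z)\to e^\theta$. So $G(x)\to\lambda x$ for each fixed
$x$, where $\lambda=q(\pi_0+\pi_1e^\theta)$. Also $\eta\to0$.

If $\lambda\ge1$, then $\kappa\to\infty$, and \eqref{eq:delta} gives
$\Delta_c\to0$. If $\lambda<1$, then $\kappa\to c/(1-\lambda)$. For each fixed
$M>c/(1-\lambda)$, \eqref{eq:delta} gives
\[
1-\lambda\le\liminf\Delta_c\le\limsup\Delta_c\le1-\lambda+\frac1{2\sqrt M}.
\]
Let $M\to\infty$.
\end{proof}

\subsection{Case of Many Tests}
\begin{proof}[Proof of Theorem \ref{thm:limit}]
In all three parts, $V(k)/N-\pi_0qk/N$ and $T(k)/N-g(k/N)$ tend to zero in
probability, uniformly in $k\le N$. Let $\hat k$ attain $H$. Since $x_*$ is the
unique maximizer of $g(x)-x$, we have $H/N\to\gamma_*$ and $\hat k/N\to x_*>0$
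in probability. We first show that if $c/N\to\gamma\in(0,\gamma_*]$, then
\begin{equation}\label{eq:claim}
\big(\FDP^*_c-\rho(\gamma)\big)\one\{H\ge c\}\to0\quad\text{in probability.}
\end{equation}

We have $\gamma\le\gamma_*<\pi_1\le(1-q)\pi_0$. Hence $\P(\cE)\to1$ and
$g(1)+\gamma<1$. The concave function $g(x)+\gamma-x$ thus changes sign exactly
once, at $x_\gamma\in(x_*,1)$. It follows that $K/N\to x_\gamma$ and
$\FDP^+_c\to\rho(\gamma)$ in probability. This gives the lower half of
\eqref{eq:claim}.

For the upper half, put $\psi(x)=\gamma+x-g(x)$. On $\{H\ge c\}$, Lemma
\ref{lem:path}(ii) with $l=\hat k$ and \eqref{eq:Y} give
\[
\FDP^*_c\le\pi_0q+\max_{x_*\le x\le x_\gamma}\frac{\psi(x)}{2x}+o_{\P}(1).
\]
The function $\psi$ is convex, with $\psi(x_*)\le0$ and
$\psi(x_\gamma)=2\gamma$. On $[x_*,x_\gamma]$ it therefore satisfies
$\psi(x)\le2\gamma(x-x_*)/(x_\gamma-x_*)\le2\gamma x/x_\gamma$. This proves
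\eqref{eq:claim}.

\emph{Part (a).} If $\gamma<\gamma_*$, then $\P(H\ge c)\to1$ and
\eqref{eq:claim} applies. If $\gamma>\gamma_*$, then $\P(H\le c-3)\to1$ and
Lemma \ref{lem:path}(i) applies.

\emph{Part (b).} Now $G(k)=Ng(k/N)$ for $k\le N$. So $h/N\to\gamma_*$,
$k_h/N\to x_*$ and $c/N\to\gamma_*$. The definitions of $k_h$ and $\hat k$ give
\[
T(k_h)-G(k_h)\le H-h\le T(\hat k)-G(\hat k).
\]
By Donsker's theorem and the continuity of $F$, the empirical processes of the
nulls and of the alternatives are asymptotically equicontinuous. The two outer
expressions therefore differ by $o_{\P}(\sqrt N)$. The central limit theorem
for $T(k_h)$ shows that $(H-h)/(\sigma\sqrt N)$ is asymptotically standard
normal. Thus $\P(H\le c-3)\to\Phi(z)$ and $\P(H\ge c)\to1-\Phi(z)$. Use Lemma
\ref{lem:path}(i) on the first event and \eqref{eq:claim} on the second.

\emph{Part (c).} Here $h-c\ge(1-r)h$ is of order $N$, $h\le\kappa\le2N$, and
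$\eta$ is exponentially small in $N$. Theorem \ref{thm:delta} gives the estimate
of $\Delta_c$, and Theorem \ref{thm:main}(a) gives the $O(1/N)$ upper bound. It
remains to find an attack that beats INCREASE-c by $1/N$ with probability
bounded away from zero.

Fix $\ell=\lceil4/(\pi_0q)\rceil$. Let $\Gamma\in\cF_K$ be the event that $\cE$
holds and
\[
K\ge Nx_*/2,\qquad V(K)\ge\pi_0qK/2,\qquad A(K)\ge N\pi_1F(qx_*/2)/2 .
\]
Since $K\ge\hat k$, we have $\P(\Gamma)\to1$ uniformly in $c\le rh$. Given
$\cF_K$, the balls in the first $K$ bins are independent, each with its own law
conditioned on those bins. By strict concavity, the slopes of $F$ on
$[qx_*/4,q]$ are bounded above and away from zero. So there are constants
$a,b>0$ such that, on $\Gamma$ and for large $N$, each of these balls lies in
any given one of the bins $K-\ell+1,\dots,K$ with probability between $a/N$ and
$b/N$.

Consider the event that bin $K$ holds exactly $\ell-2$ alternatives and that
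these $\ell$ bins hold nothing else. On $\Gamma$, its conditional probability
is at least
\[
\binom{A(K)}{\ell-2}\Big(\frac aN\Big)^{\ell-2}\Big(1-\frac{\ell b}N\Big)^N,
\]
which is bounded away from zero. On this event, move $c-1$ nulls from bin $N+1$
to bin $1$, and move one alternative from the first $K-\ell$ bins to bin $N+1$.
Then $T'(k)=T(k)+c-2$ for $k\ge K-\ell$. This equals $K-\ell$ for
$K-\ell\le k<K$, and is less than $k$ for $k\ge K$. So BH makes exactly
$K-\ell$ rejections. With $v=V(K)+c$, the number of nulls among them is $v-1$.
As $\ell v\ge2K$,
\[
\FDP^*_c-\FDP^+_c\ge\frac{v-1}{K-\ell}-\frac vK
=\frac{\ell v-K}{K(K-\ell)}\ge\frac1N .
\]
Since $\FDP^*_c\ge\FDP^+_c$ always, taking expectations completes the proof.
\end{proof}

\end{document}
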